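# On the solvability of single-move labeled token routing on randomly loaded grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet, El Sabeh, Mouawad, and Nishimura introduced *Single-Move Labeled Token Routing* to model the assembly of arrays of atoms of several species: each token may move once, along empty vertices, to a target of its species. The problem is NP-complete on grids, but the arrays that motivate it are loaded at random. We study how many species such arrays can accommodate.

Fix $p\in(0,1)$. Place $\lfloor pn^2\rfloor$ tokens, divided evenly among $q$ species, uniformly at random on the $n\times n$ grid, and draw the target configuration independently in the same way. Let $p_c\approx0.593$ be the threshold of site percolation. For every $p$, a solution exists with high probability if $q\le c\log n$. For $p>1-p_c$ this is optimal up to the constant: if $q\ge C\log n$, then with high probability there is no solution. For $p<1-p_c$, a solution exists with high probability for all $q\le cn^2/\log n$. The number of species that single moves can handle thus drops from $n^{2-o(1)}$ to $\Theta(\log n)$ as the density crosses $1-p_c$.

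We also treat designed targets. With $q\le c\log n$ equally likely species, a random loading can with high probability be rearranged into every configuration with the same species counts that has a prescribed cyclic pattern, such as a checkerboard, on one square of linear side and is empty on another. All our solutions are found in polynomial time, using randomization in the sparse case.

## 1 Introduction

An array of optical traps is loaded by a random process. Each trap catches an atom with some probability, often near one half, and when several species share the array, the species of that atom is random too [2, 3]. A movable tweezer then carries the atoms, one at a time and through empty traps, into a designed pattern. Picking up an atom is slow and may lose it, so one would like to handle each atom only once.

Bousquet, El Sabeh, Mouawad, and Nishimura [1] formalized this task as *Single-Move Labeled Token Routing* and asked how the labels and the graph together govern its difficulty. Their hard instances are assembled from gadgets. Their tractable instances lie on paths or restricted trees, or have few tokens or a single species. An experiment fits neither description: it has a full grid, a constant fraction of occupied sites, several species, and random initial positions. To our knowledge, it was not known whether such instances usually have a solution, even for two species.

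**Atoms that block one another.** There are reasons to expect that they do not. At density one half, the empty sites form only small clusters, so a typical token is cut off from almost every target. Each filled target is a permanent obstacle, and every unfavorable local arrangement occurs somewhere in a large grid.

We show that large grids nevertheless help, because a single favorable place suffices. From that place, an empty corridor can be grown through the whole array without moving any token twice. At high density, the chance that a given place is favorable is exponentially small in the number of species, which leads to a logarithmic threshold. At low density, the empty sites already percolate, and almost any number of species can be handled.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 fixes notation. The negative results are proved in Section 5 and the positive ones in Section 6. Section 7 lists open problems.

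## 2 Related work

With one species, every instance on a connected graph is solvable [4]. With one token per species, the problem is NP-complete on grid graphs of height three, as shown by Geft, Halperin, and Nakar [5], who also give a structural condition that guarantees a solution. The hardness holds on full grids even when the routes can be chosen edge-disjoint [1], and two species suffice for hardness on trees of maximum degree three [6]. These are all worst-case statements.

Randomly loaded arrays of two species have been studied through heuristics and simulation [2, 3, 7]. The closest work is that of Tao et al. [3], whose heuristic tries to merge the clusters of empty sites while making few redundant moves. Its measured success rate decreases with the size of the array and with the loading probability. Random instances have been analyzed rigorously in multi-agent path finding [8], where tokens move in parallel and arbitrarily often.

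Our proofs borrow several ideas. A rare droplet that invades the whole system, and the merging argument of Observation 8, come from the work of Aizenman and Lebowitz on bootstrap percolation [9]. Mobile droplets of vacancies play a similar role in kinetically constrained lattice gases [10]. In our problem a droplet must also leave a prescribed configuration behind it and can never refill a site. Lemma 9 uses sprinkling [11], and Lemma 10 uses the rounding method of Beck and Fiala [12].

## 3 Our contributions

All instances below lie on the $n\times n$ grid, and a token may occupy exactly the targets of its own species. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

The *random instance* $I(n,p,q)$ has $k=\lfloor pn^2\rfloor$ tokens, divided as evenly as possible among $q\le k$ species. Its initial and target configurations are independent, uniformly random arrangements of these tokens.

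**Theorem 1.** *For every $p\in(0,1)$ there are constants $c,C>0$ such that the following hold for $q=q(n)$.*

- *(a) If $q\le c\log n$, then $I(n,p,q)$ is w.h.p. a yes-instance.*
- *(b) If $p>1-p_c$ and $q\ge C\log n$, then $I(n,p,q)$ is w.h.p. a no-instance.*
- *(c) If $p<1-p_c$ and $q\le cn^2/\log n$, then $I(n,p,q)$ is w.h.p. a yes-instance.*

*A solution is found w.h.p. in polynomial time, deterministically in (a) and with randomization in (c).*

Since $p_c>0.556$ [13], every density $p\ge1/2$ falls in the range of (b). The bound in (c) is within a logarithmic factor of the number of tokens.

In an experiment the target is designed, and only the loading is random. In a *random loading*, each site is independently empty with probability $1-p$ and holds each species with probability $p/q$. A pattern on a square is *cyclic* if any $q$ consecutive sites in a row carry all $q$ species. The checkerboard is an example.

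**Theorem 2.** *For all $p,\delta\in(0,1)$ there is $c>0$ with the following property. Let $q\le c\log n$, let $P$ and $F$ be disjoint squares of the grid of side at least $\delta n$, and fix a cyclic pattern on $P$. Then w.h.p. a random loading can be rearranged, with at most one move per token, into every configuration that has the same species counts, agrees with the pattern on $P$, and is empty on $F$. The moves are found in polynomial time.*

Outside $P\cup F$, the target is arbitrary and may be chosen after seeing the loading. In particular, surplus atoms can be assigned to any spare sites outside $F$. So, for every fixed $p<1$, a central checkerboard that fits the atom supply can w.h.p. be assembled with one move per atom, provided that surplus atoms may be parked around it.

The next result implies Theorem 1(b). It also shows that, for $p>1-p_c$, no target fixed in advance escapes the logarithmic bound.

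**Theorem 3.** *For every $p\in(1-p_c,1)$ there is $C$ with the following property. Arrange $k\ge\lfloor pn^2\rfloor$ given tokens uniformly at random, where no species has more than $k/(C\log n)$ tokens, and fix any target configuration. Then w.h.p. every partial solution leaves only $o(n^2)$ tokens on targets of their species.*

Finally, some mixing of the species in the target, such as the cyclic square of Theorem 2, is necessary. Broad stripes can fail with a constant number of species.

**Theorem 4.** *Fix $p\in(0,1)$ and $q$ with $1-p+2p/q<p_c$. Suppose that the target configuration has $(p/q+o(1))n^2$ targets of each species, and that every square of side $\lceil\log^2n\rceil$ contains targets of at most two species. If the same tokens are initially arranged uniformly at random, then the instance is w.h.p. a no-instance.*

Our solutions have three phases. An *opening* empties a sparse connected set of sites, the *hub*. A deterministic pipeline then moves most tokens through the hub. The last phase is an opening of the reversed instance, played backwards.

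## 4 Preliminaries

### 4.1 Configurations, moves, and solutions

Let $N=n^2$. The vertices of the grid are called *sites*, and rows are numbered from top to bottom. A *configuration* declares each site empty or assigns it one of $q$ species. An *instance* $(\sigma,\tau)$ consists of an initial and a target configuration. Their occupied sites form the set $S$ of *sources* and the set $T$ of *targets*. The instance is *balanced* if each species occurs equally often in $\sigma$ and in $\tau$.

A *move* takes a token along a path whose other vertices are empty. A *partial solution* is a sequence of moves starting from $\sigma$ in which each token moves at most once, and only to a target of its species. It is a *solution* if it ends in $\tau$. This is the problem of [1] with label sets of size one, where a token that stays put has a trivial route. The same definitions apply on any graph. Every move can be undone along the same path.

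### 4.2 Probability and percolation

Constants may depend on $p$ and $\delta$, and $n$ is assumed large. We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [14].

In site percolation with parameter $r$, each site is independently *open* with probability $r$. The threshold $p_c$ is the infimum of the $r$ for which $\mathbb Z^2$ almost surely has an infinite connected set of open sites. We need two standard facts.

**Fact 5** ([15, Theorem 3]). *For $r<p_c$ there is $\alpha>0$ such that, for all $z\ge1$, a given site lies in a connected set of $z$ open sites with probability at most $e^{-\alpha z}$.*

**Fact 6** (see [16]). *For $r>p_c$ there is $\theta>0$ such that w.h.p. the $n\times n$ grid contains a connected set of at least $\theta N$ open sites.*

An event is *increasing* if opening more sites preserves it.

**Observation 7.** *Fix $r'<r$. If the open sites form a uniformly random set of a given size at most $r'N$, then every increasing event is at most twice as likely as in percolation with parameter $r$.*

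*Proof.* In percolation, at least $r'N$ sites are open with probability at least $1/2$. Given its size, the open set is uniform, and the probability of an increasing event is nondecreasing in that size. ∎

## 5 Obstructions in dense arrays

A connected set $A$ of sites is *self-served* if, for every token that starts in $A$, there is a target of its species in $A$. Substantial progress requires a self-served set of intermediate size.

**Observation 8.** *Suppose that no self-served set has between $z_0$ and $4z_0$ sites. Then, after any partial solution, every token on a target of its species started in a self-served set of fewer than $z_0$ sites.*

*Proof.* Let $U_i$ consist of the initially empty sites and the sources of the first $i$ moves. The route of the $i$th move lies in $U_i$, so every component of every $U_i$ is self-served.

A connected set of empty sites is self-served, so all components of $U_0$ have fewer than $z_0$ sites. Adding a site merges at most four components. The first component to reach $z_0$ sites would therefore have at most $4z_0$ sites, so none does. This covers the tokens that move. A token that starts on a target of its species lies in a self-served set of one site. ∎

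**Lemma 9.** *For $p>1-p_c$ there are $\varepsilon,\alpha\in(0,1)$ with the following property. If a given number $k\ge\lfloor pN\rfloor$ of tokens is placed uniformly at random, then a given site lies in a connected set of $z$ sites holding at most $\varepsilon z$ tokens with probability at most $2e^{-\alpha z}$.*

*Proof.* Regard empty sites as open, and choose $1-p<r_1<r_2<p_c$. Let $\pi$ be the probability of the event in percolation with parameter $r_1$. Opening each closed site independently with probability $\xi=(r_2-r_1)/(1-r_1)$ gives percolation with parameter $r_2$. When the event holds, this opens a whole witnessing set with probability at least $\xi^{\varepsilon z}$.

By Fact 5, $\pi\xi^{\varepsilon z}\le e^{-2\alpha z}$ for some $\alpha\in(0,1)$. Choose $\varepsilon$ with $\xi^{\varepsilon}\ge e^{-\alpha}$, and apply Observation 7. ∎

*Proof of Theorem 3.* Take $\varepsilon,\alpha$ from Lemma 9, and let $\kappa=3/\alpha$ and $z_0=\lceil\kappa\log n\rceil$. Fix a site $v$ and a size $z\le4z_0\le5\kappa\log n$.

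Condition on $S$, and consider a connected set $A$ of $z$ sites holding more than $\varepsilon z$ tokens. At most $z$ species have a target in $A$, and together they make up at most a $5\kappa/C$ fraction of all tokens. Hence, for $C>5\kappa$, the set $A$ is self-served with probability at most $(5\kappa/C)^{\varepsilon z}$.

At most $16^z$ connected sets of $z$ sites contain $v$, since each is traced by a walk of length $2z-2$ from $v$. For large $C$, the probability that $v$ lies in a self-served set of $z$ sites is thus at most
$$2e^{-\alpha z}+16^z(5\kappa/C)^{\varepsilon z}\le3e^{-\alpha z}.$$
Summing over $v$ and $z_0\le z\le4z_0$ shows that the hypothesis of Observation 8 fails with probability $O(1/n)$.

It remains to count the tokens in self-served sets of fewer than $z_0$ sites. Let $z_1=\lceil(\log n)^{1/4}\rceil$. If a token at $v$ lies in such a set of at most $z_1$ sites, then its species has a target within distance $z_1$ of $v$. This has probability at most $(2z_1+1)^2/(C\log n)=o(1)$. Larger sets contribute at most $\sum_{z>z_1}3e^{-\alpha z}=o(1)$. By Markov's inequality, w.h.p. there are only $o(N)$ such tokens, and Observation 8 completes the proof. ∎

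Theorem 1(b) follows by conditioning on the target configuration, since each species has at most $2k/q$ tokens.

*Proof of Theorem 4.* The hypothesis implies $q\ge3$. For any two species, the sites that are initially empty or hold one of them form a uniformly random set of density $1-p+2p/q+o(1)$. By Fact 5 and Observation 7, for a suitable $z_0=O(\log n)$, w.h.p. none of these sets has a connected subset of $z_0$ sites.

A self-served set of at most $4z_0$ sites holds tokens of at most two species, so it has fewer than $z_0$ sites. By Observation 8, a solution requires every token to start within distance $z_0$ of a target of its species.

Fix a square of side $\lceil\log^2n\rceil$. W.h.p. its central square of half that side holds tokens of all $q$ species. One of these species has no target in the larger square, so there is no solution. ∎

## 6 Positive results

### 6.1 Pipelining through an empty hub

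We begin with a deterministic statement that holds on every graph. Once an empty hub is available, a small reserve of exposed sources and targets suffices to finish.

**Lemma 10.** *Consider a balanced instance on any graph, with at most $m$ tokens of each species. Suppose that the vertices are partitioned into a hub $H$, a bank, and cells, such that:*

1. *$H$ is nonempty and connected, and contains no source and no target;*
2. *every cell $J$ has at most $\ell$ vertices, and $H\cup J$ is connected;*
3. *every bank vertex is adjacent to $H$, and the bank consists, for each species, of $B$ sources that are not targets and $B$ targets that are not sources, where $B\ge12\ell(\sqrt m+\ell)$.*

*Then a solution exists and can be found in polynomial time.*

*Proof.* Order the vertices of each cell as $v_1,v_2,\ldots$ so that $H\cup\{v_1,\ldots,v_j\}$ is connected for every $j$. The *program* of the cell first vacates its sources in this order and then fills its targets in the reverse order. It has at most $2\ell$ operations. When an operation at $v_j$ is due, the vertices $v_1,\ldots,v_{j-1}$ are empty, so $v_j$ is accessible from $H$. If the operation is a filling, then $v_j$ is empty too.

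**Rounds.** Let $R=\lceil\sqrt m\rceil$. We will give each cell a start time $x\in\{1,\ldots,R\}$ and execute its $j$th operation in round $x+j$. The operations of a round then belong to distinct cells. Thus any vacating and any filling of the same species in that round can be performed together, by one move through $H$.

Let $d_{i,\gamma}$ be the number of vacatings minus the number of fillings of species $\gamma$ in round $i$. We pair as many operations as possible, and serve the remaining $|d_{i,\gamma}|$ by moves to or from the bank. This is possible if $\sum_i|d_{i,\gamma}|\le B$ for each $\gamma$. After the last round, the unused bank sources and targets are equally many in each species, and they are matched through $H$.

**Start times.** Let $y_{J,x}$ indicate that cell $J$ starts at time $x$. Each $d_{i,\gamma}$ is a linear form in these variables with coefficients $0,\pm1$, and each variable occurs in at most $2\ell$ forms.

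First set every $y_{J,x}=1/R$. In a round $i$ with $2\ell<i\le R+1$, every operation then has weight $1/R$. So $d_{i,\gamma}=0$, because the cells together are balanced. In each of the at most $4\ell$ other rounds, $|d_{i,\gamma}|\le m/R$.

We round these values as in [12]. Suppose that $f>0$ variables are fractional, and call a form *heavy* if it contains more than $4\ell$ of them. Fewer than $f/2$ forms are heavy. At most $f/2$ of the equations $\sum_xy_{J,x}=1$ contain a fractional variable. Hence we can change the fractional variables along a nonzero direction that preserves these equations and all heavy forms, until one variable reaches $0$ or $1$.

Repeating this gives integral start times. A form changes only once it is no longer heavy, and therefore by at most $4\ell$ in total. Consequently,
$$\sum_i|d_{i,\gamma}|\le4\ell\,\frac mR+4\ell(R+2\ell)\le8\ell\sqrt m+12\ell^2\le B.\qquad∎$$

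### 6.2 Hubs and openings in the grid

**Construction.** Fix an even integer $L\ge4$ and an odd-numbered column, the *trunk*.

- **Main lanes.** The rows congruent to $1$ modulo $L$ are the *main lanes*.
- **Zones.** We may designate up to two disjoint *zones*. A zone is a set of consecutive rows that begins with a main lane and ends just above one. For an odd $K$ with $K+1$ dividing $L$, it is cut into *bands* of $K+1$ rows. The first row of each band is also a lane.
- **Teeth.** In a band, each column other than the trunk consists of a *root* on the lane and a *tooth* of $K$ sites below it, at *depths* $1,\ldots,K$.
- **Hub.** The hub $H$ is the union of the trunk and all lanes. It is connected, and every lane is an odd-numbered row.
- **Bank sites and pockets.** A site outside the hub and the zones is a *bank site* if it lies directly above a main lane. It is a *pocket* if it is not a bank site and both of its coordinates are even.

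An *opening* of $(\sigma,\tau)$ is a partial solution that leaves $H$ empty and has one of two forms.

- A *pocket opening* moves only tokens that start in $H$, and fills only pockets.
- A *comb opening* in a zone $Z$ moves only tokens that start in $H\cup Z$, and fills only sites in teeth of $Z$. If it fills a site of a tooth, then it also moves every token that starts in that tooth and fills every deeper target of that tooth.

**Lemma 11.** *Let $(\sigma,\tau)$ be balanced, with at most $m$ tokens of each species, and let $B=\lceil24L(\sqrt m+2L)\rceil$. Suppose that $(\sigma,\tau)$ and $(\tau,\sigma)$ have openings that are not both comb openings in the same zone. Suppose also that, for each species, at least $B$ bank sites are its sources and not targets, and at least $B$ are its targets and not sources. Then the openings yield a solution in polynomial time.*

*Proof.* Let the first opening move tokens from $V\subseteq S$ to $X\subseteq T$. Let the second move tokens from $V'\subseteq T$ to $X'\subseteq S$. By the two forms of openings, $V\cap X'=V'\cap X=\emptyset$.

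The *residual instance* has sources $S\setminus(V\cup X')$ and targets $T\setminus(V'\cup X)$, and it is balanced. Delete from the grid the sites of $X\cup X'$ and, in each tooth, all sites below a deleted one. No residual source or target is deleted: a site filled by an opening holds no unmoved token, and the condition on comb openings covers the sites below. The hub is intact and has no residual source or target.

We apply Lemma 10 with $\ell=2L$. Choose $B$ bank sites of each required kind as the bank; neither opening affects them. What remains of each tooth is a cell.

Outside the zones, take the strip of rows below each main lane, down to the next main lane or the end of the grid, and split it into pairs of columns $2j-1,2j$. The remaining sites of each pair, other than those in the hub or the chosen bank, form a cell. Each cell is connected to $H$. Indeed, a bank site is adjacent to the lane below it. Every other site in the odd column reaches the lane above through that column, which contains no pocket. Every other site in the even column is adjacent to such a site or to the trunk.

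Now perform the first opening, and then the solution of the residual instance. The occupied sites are then $(T\setminus V')\cup X'$, in exactly the configuration that the second opening produces from $\tau$. Undoing the second opening reaches $\tau$. The three phases move disjoint sets of tokens. ∎

**Observation 12.** *Let $Q$ be a connected set of sites that is empty in $\sigma$ and meets $H$. Let $E$ be a set of pockets outside $Q$, each empty in $\sigma$ and adjacent to $Q$. Suppose that, for each species, $E$ contains at least as many targets as $H$ contains tokens. Then $(\sigma,\tau)$ has a pocket opening.*

*Proof.* Visit the sites of $H$, starting in $Q\cap H$ and keeping the visited part connected. Move each token encountered through the visited part and through $Q$ to an unfilled target of its species in $E$. ∎

### 6.3 Sparse arrays

When the empty sites percolate, their largest cluster can serve as $Q$. We withhold a few empty sites from it to obtain pockets.

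*Proof of Theorem 1(c).* Give each site $v$ two independent uniform labels $U_v,U'_v\in[0,1]$. Let $S$ and $T$ consist of the sites with the $k$ smallest labels of the first and the second kind, respectively. Species will be assigned afterwards. An algorithm can sample such labels given $S$ and $T$.

Choose $p<p_1<p_2<1-p_c$. Call $v$ *open* if $U_v>p_2$, and *reserved* if $p_1<U_v\le p_2$ and $U'_v<p/2$. W.h.p. all open and all reserved sites are outside $S$, and all reserved sites are in $T$. By Fact 6, w.h.p. the largest open component $Q$ has at least $\theta N$ sites.

**Finding pockets.** Call a site *even* if both of its coordinates are even. Of any two adjacent sites, one is adjacent to an even site. Hence every site of $Q$ is within distance two of an even site that is in $Q$ or adjacent to $Q$. There are therefore at least $\theta N/13$ such even sites.

Explore the open component of a fixed site by testing one site at a time. Each newly tested even site is reserved with probability $\xi=(p_2-p_1)p/2$, independently of the earlier tests. The probability that $\lceil\theta N/13\rceil$ even sites are tested, and that fewer than $\beta N$ of these are reserved, is $e^{-\Omega(N)}$ for $\beta=\xi\theta/26$. By a union bound over the starting site, w.h.p. at least $\beta N$ reserved even sites are adjacent to $Q$.

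Use the construction of Section 6.2 with no zones, the first column as trunk, and a constant $L\ge16/\beta$. Discarding bank sites leaves a set $E\subseteq T\setminus S$ of at least $\beta N/2$ reserved pockets adjacent to $Q$. Moreover, $|H|\le2N/L\le|E|/4$. The set $Q$ meets $H$, since each component of the grid minus $H$ has at most $Ln$ sites. W.h.p. each of $S\setminus T$ and $T\setminus S$ also contains $\Omega(N)$ bank sites.

**Assigning species.** Let $m=\lceil k/q\rceil$, and assign the species to $S$ and to $T$ uniformly at random. For a given species, the expected number of its targets in $E$ is some $\nu=\Omega(m)$, and the expected number of its tokens in $H$ is at most $\nu/4$. Except with probability $e^{-\Omega(m)}$, the first number exceeds $\nu/2$ and the second does not. With the same failure probability, the species has $\Omega(m)$ bank sites of each kind, which exceeds $B=O(\sqrt m)$.

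Since $m\ge(p/2c)\log n$, for small $c$ these statements hold w.h.p. for all species. Observation 12 gives a pocket opening of $(\sigma,\tau)$. By symmetry, $(\tau,\sigma)$ w.h.p. has one too, and Lemma 11 applies. ∎

### 6.4 Opening the hub in a dense array

In a dense array, room for the tokens of the hub must be created along the way. We use teeth that contain more targets than tokens. Emptying such a tooth and then filling it absorbs tokens, which pays for extending the empty part of the hub. The difficulty is that a tooth must be filled from the bottom up, while the species arrive in an order that we do not control.

**Combs.** Take $u$ consecutive bands of a zone and the $D\ge K+1$ columns immediately to the right of the trunk. Their teeth, listed band by band and from left to right, form a *comb* $Y_1,\ldots,Y_M$, where $M=uD$. Some teeth are declared *active*.

We visit sites in $M+1$ steps. Step $i\le M$ proceeds as follows.

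1. If $Y_i$ is the first tooth of its band, go down the trunk to the lane of that band. For $i=1$, start at the trunk site of this lane.
2. Visit the root of $Y_i$.
3. If $Y_i$ is active, visit its sites from top to bottom.

Step $M+1$ visits the rest of $H$, keeping the visited part of $H$ connected. The *source list* consists of the tokens in the order in which their sources are visited.

**Parameters.** Let $\Delta\ge2$ satisfy $|H|\le\Delta M$. For $i\le M$, the first $i$ steps visit at most $2i$ hub sites, so the bound $\Delta i$ holds for all $i\le M+1$. Let $\rho\in(0,1]$ and $\lambda\ge0$ be constants with
$$K\rho\ge\lambda+\Delta+2.\tag{1}$$
Here $\rho$ will be the rate of targets at each depth, and $\lambda$ the rate of tokens, counting active teeth only. Choose $g>1$ close to $1$, and then $\eta\in(0,1/3]$ small, so that $\psi=(1+\eta)/(1-\eta)\le2$ satisfies
$$K(\rho g^{-K}-\eta)\ge\psi(\lambda+\Delta+\eta)+1,\qquad \eta\le\frac{\rho(g-1)}{8g},\qquad \psi^2<1+\frac{\rho(g-1)}{2K}.\tag{2}$$
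Let $w\ge4/(g-1)$ be an integer, and suppose that $W=(4K+4)w$ is at most $D$.

A target at depth $y$ of an active tooth $Y_i$ has *key* $(i+w)g^{K-y}$. The *target list* consists of the targets of key at most $M+w$, sorted by key, with ties broken by the index of the tooth. Thus deeper targets come earlier, by a margin that grows with $i$.

A sequence of species is *well mixed* if, whenever a prefix of length $a$ has $x$ entries of some species,
$$|qx-a|\le\eta(a+w).$$
The comb is *good* if the following conditions hold.

- **(G1)** No token starts in $Y_1,\ldots,Y_W$ or on a hub site visited in the first $W$ steps.
- **(G2)** For every $0\le i\le M$, the active teeth among $Y_1,\ldots,Y_i$ hold at most $\lambda i+\eta(i+w)$ tokens. For every depth $y$, the number $t_y(i)$ of them with a target at depth $y$ satisfies $|t_y(i)-\rho i|\le\eta(i+w)$.
- **(G3)** The source list and the target list are well mixed.

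**Lemma 13.** *If a zone contains a good comb, then the instance has a comb opening in that zone, computable in polynomial time.*

*Proof.* The $j$th token of a species in the source list and the $j$th target of that species in the target list are called *partners*. We move the tokens in list order, each to its partner.

The definition of well mixed reads $(1-\eta)(a+w)\le qx+w\le(1+\eta)(a+w)$. This gives the following comparison.

$(*)$ If a prefix of one list has length $a$, a prefix of the other has length $b$, and $b+w\ge\psi(a+w)$, then the second has at least as many entries of each species as the first. If the inequality is strict, it has strictly more.

In particular, if partners have positions $a$ and $b$, then $a+w$ and $b+w$ differ by a factor of at most $\psi$.

**Claim A.** *A token visited in step $i$ has a partner, which lies in a tooth $Y_{i'}$ with $i'<i$.*

By (G1), $i>W$. By (G2), the position $a$ of the token satisfies $a\le(\lambda+\Delta)i+\eta(i+w)$. Let $b$ be the number of targets of key at most $x=i-1+w$. They form a prefix of the target list and lie in teeth of index less than $i$.

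They include all targets of the active teeth of index at most $\lfloor xg^{-K}\rfloor-w$, and this bound is at least $ig^{-K}-w-2$. By (G2), (2), and $i>(4K+4)w$,
$$b\ \ge\ K(\rho g^{-K}-\eta)\,i-4Kw\ \ge\ \psi(\lambda+\Delta+\eta)\,i+4w\ \ge\ \psi(a+w).$$
The claim follows from $(*)$.

**Claim B.** *If a target $t'$ has a partner and $t$ is a deeper target of the same tooth, then $t$ has a partner that comes earlier in the source list.*

Let $t$ have key $x$. The key of $t'$ is at least $gx$ and at most $M+w$, so $t$ is in the target list. Let $b$ and $b'$ be the positions of $t$ and $t'$.

Between them lie all targets at depth $K$ of active teeth $Y_i$ with $x<i+w<gx$. By (G2), (2), and $(g-1)x\ge4$, the number of these targets is at least
$$\rho\bigl((g-1)x-1\bigr)-2\eta gx\ \ge\ \rho(g-1)x/2.$$
Targets of key at most $x$ lie in teeth of index at most $x-w$, so $b+w\le Kx$. Therefore,
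$$b'+w\ \ge\ \Bigl(1+\frac{\rho(g-1)}{2K}\Bigr)(b+w)\ >\ \psi^2(b+w).$$
The position $a'$ of the partner of $t'$ thus satisfies $a'+w>\psi(b+w)$. By $(*)$, the first $a'$ tokens include strictly more of the species of $t$ than the first $b$ targets do. So the partner of $t$ exists and precedes position $a'$.

**The routes are clear.** Consider a token visited in step $i$. The previously visited part of $H$ is connected and empty. If the token is in $H$, it is adjacent to this part. If it is in $Y_i$, then the sites above it have been vacated, and by Claim A none has been refilled.

Its partner lies in an earlier active tooth, whose root has been visited and whose original tokens have left. By Claim B, no site above the partner has been filled. Hence the move is possible.

At the end $H$ is empty, and Claims A and B give the condition on teeth required of a comb opening. ∎

### 6.5 Finding a good comb

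We want to take $w=O(q)$, so that (G1) has probability $e^{-O(q)}$. At that scale, each species has only a constant expected number of entries, and (G3) is itself a rare event. The next lemma shows that it costs no more than (G1).

**Lemma 14.** *For every $\eta\in(0,1/3]$ there is $C_0$ such that, if $w\ge C_0q$, a sequence of independent uniform species is well mixed with probability at least $e^{-q}$, whatever its length.*

*Proof.* Let $\xi=\eta/3$ and $\zeta=\xi/20$. Call a block of $s$ entries *regular* if each species occurs in it between $(1-\xi)s/q$ and $(1+\xi)s/q$ times. We first show that, for $s\ge12q/\zeta^2$,
$$\Pr[\text{the block is regular}]\ge\exp\bigl(-12q^2/(\zeta^2s)\bigr).\tag{3}$$

Reveal the counts by repeatedly halving the set of species. Suppose that a set of $r\ge2$ species has $x$ entries. The number of entries in a given subset of $\lfloor r/2\rfloor$ species is binomial with mean $\nu=x\lfloor r/2\rfloor/r$. Call the split *accurate* if this number is within $\zeta r^{-1/4}\nu$ of $\nu$.

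An accurate split changes the number of entries per species by a factor within $1\pm\zeta r^{-1/4}$, in both parts. Along a chain of splits, $r$ shrinks by a factor of at least $3/2$ each time, so the values $r^{-1/4}$ sum to less than $9$. Hence, if all splits are accurate, the block is regular.

Given that the earlier splits were accurate, we have $x/r\ge s/(2q)$, and so $\nu\ge sr/(6q)$. By Chebyshev's inequality, the next split fails with probability at most $\sqrt r/(\zeta^2\nu)\le6q/(\zeta^2s)\le1/2$. There are $q-1$ splits, and $1-y\ge e^{-2y}$ for $0\le y\le1/2$. This proves (3).

We may assume that the sequence is infinite. Cut it at the positions $a_0=0$ and $a_{j+1}=a_j+s_j$, where $s_j=\lfloor\xi(a_j+w)\rfloor$. Suppose that all blocks are regular, and that a prefix of length $a\in[a_j,a_{j+1}]$ has $x$ entries of some species. Then $(1-\xi)a_j\le qx\le(1+\xi)a_{j+1}$, which gives $|qx-a|\le3\xi(a+w)$. So the sequence is well mixed.

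The blocks are independent, and $s_j\ge(\xi w/2)(1+\xi/2)^j$. By (3), all are regular with probability at least $\exp(-O_\eta(q^2/w))$. This is at least $e^{-q}$ for large $C_0$. ∎

**Choice of the hub.** Let $D=\lfloor\delta n/2\rfloor$ and $\Delta=9/\delta$, where $\delta\le1$. The constant $K$ is chosen below. Let $L=\Theta(n^{1/10})$ be a multiple of $K+1$, and let each zone have $\Theta(n^{19/20})$ rows, this number being a multiple of $2L$.

A zone then has $2u$ bands, where $u=\Theta(n^{19/20})$. For $1\le j\le u$, its *$j$th comb* uses bands $j,\ldots,j+u-1$. With at most two zones,
$$|H|\le(4+o(1))un\le\Delta M,\qquad\text{and in particular}\qquad|H|=O(n^{39/20}).$$

Let $\sigma$ be a random loading. We consider two cases for $\tau$ on the $D$ columns of the zone.

- **(R)** $\tau$ is a random loading independent of $\sigma$.
- **(P)** $\tau$ is a fixed cyclic pattern.

Let $t$ be the number of targets of a tooth. It is binomial with parameters $K,p$ in case (R), and equals $K$ in case (P). Declare a tooth active if $t>pK$, and set
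$$\rho=\mathbb E\bigl[t\,\mathbf 1_{t>pK}\bigr]/K,\qquad\lambda=pK\cdot\Pr[t>pK].$$
The depths are symmetric, and activity is independent of $\sigma$. So the quantities in (G2) are sums of independent terms with means $\rho$ and $\lambda$.

Moreover, $K\rho-\lambda=\mathbb E[\max(t-pK,0)]$. This tends to infinity with $K$: it equals $(1-p)K$ in case (P), and has order $\sqrt K$ in case (R). Fix an odd $K$ for which (1) holds, and then $g$ and $\eta$ as in (2). Let $w=C_0q$ for a large integer constant $C_0$.

**Lemma 15.** *In both cases there is $c>0$ such that, if $q\le c\log n$, the zone contains a good comb with probability at least $1-\exp(-n^{1/3})$.*

*Proof.* In case (P), the target list is always well mixed. A prefix of length $a$ consists, at each depth, of the targets of an initial run of teeth. It is therefore a union of at most $K+a/D$ row intervals. Each contributes an error of less than $q$ to $|qx-a|$, and $q(K+a/D)\le\eta(a+w)$.

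**The first band.** The *initial parts* of the two lists consist of the tokens visited in the first $D$ steps and of the targets of key at most $D+w$. Call a comb *seeded* if (G1) holds, (G2) holds for $i\le D$, and both initial parts are well mixed. For the $j$th comb this depends only on band $j$, so the $u$ combs are seeded independently.

By Hoeffding's inequality, (G2) fails at a given $i\ge1$ with probability at most
$$2(K+1)\exp\bigl(-2\eta^2(i+w)/K^2\bigr).\tag{4}$$
For large $C_0$, these bounds sum to at most $1/2$.

Condition (G1) has probability $(1-p)^{(K+1)W+1}$. Conditioning on it only removes tokens and does not affect activity, so it does not make (G2) less likely. Given the occupied sites, the order of each list is determined, and its species are independent and uniform, except for the target list in case (P). By Lemma 14, a comb is seeded with probability at least
$$\tfrac12(1-p)^{(K+1)W+1}e^{-2q}\ge e^{-C_1q}$$
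for a constant $C_1$. If $c\le1/(2C_1)$, this is at least $n^{-1/2}$. Since $u\ge n^{9/10}$, some comb is seeded except with probability at most $\exp(-n^{2/5})$.

**Beyond the first band.** Consider the following exceptional events, for any of the combs and without conditioning on seeds:

- (G2) fails for some $i>D$;
- the inequality of (G3) fails for a prefix of length at least $\sqrt n$;
- the first $D$ roots hold fewer than $\sqrt n$ tokens.

By (4) and Hoeffding's inequality, each of the polynomially many cases has probability at most $\exp(-\Omega(\sqrt n/q^2))\le\exp(-n^{2/5})$.

Suppose that no exceptional event occurs, and take a seeded comb. The initial part of its source list has at least $\sqrt n$ entries. So does that of its target list, which has at least $t_K(D)\ge\rho D-\eta(D+w)$ entries. Hence (G2) and (G3) hold throughout, and the comb is good. ∎

### 6.6 Dense arrays

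We now combine the openings. With $m\le n^2$, the bank size in Lemma 11 is $B=O(n^{11/10})$. Good combs can be found by testing all $u$ candidates, so both proofs below give polynomial-time algorithms.

*Proof of Theorem 2.* Take as trunk the leftmost odd-numbered column of $P$, and use one zone, contained in the rows of $P$. Its combs lie in $P$. By case (P) of Lemma 15, w.h.p. one of them is good. This event depends on $\tau$ only through the pattern. Lemma 13 then gives a comb opening of $(\sigma,\tau)$ for every admissible $\tau$.

For the reversed instance, let $Q$ consist of the sites of $F$ with at least one odd coordinate. This set is connected, is empty in $\tau$, and meets a main lane. The square $F$ contains $\Omega(n^2)$ pockets, all empty in $\tau$ and adjacent to $Q$. W.h.p. $\sigma$ places $\Omega(n^2/q)$ tokens of each species on them, which is more than $|H|$. By Observation 12, $(\tau,\sigma)$ has a pocket opening, whatever $\tau$ places on $H$.

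Finally, each of $P$ and $F$ contains $\Omega(n^{19/10})$ bank sites, lying in row intervals of length $\Omega(n)$. W.h.p. each species has $\Omega(n^{19/10}/q)\ge B$ targets on bank sites of $P$ that are empty in $\sigma$, and as many sources on bank sites of $F$. None of these events depends on $\tau$ outside $P\cup F$. Lemma 11 therefore applies to all admissible $\tau$ at once. ∎

*Proof of Theorem 1(a).* First let $\sigma$ and $\tau$ be independent random loadings. Take $\delta=1$, the first column as trunk, and two zones. Apply case (R) of Lemma 15 to $(\sigma,\tau)$ in the first zone and to $(\tau,\sigma)$ in the second.

Each of the $\Omega(n^{19/10})$ bank sites is independently of a given required kind with probability $p(1-p)/q$. So the bank condition fails with probability at most $e^{-n}$. By Lemmas 11 and 13, outside an event of probability at most $3\exp(-n^{1/3})$, the pair $(\sigma,\tau)$ is solvable if it is balanced.

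The instance $I(n,p,q)$ arises by conditioning both loadings on prescribed counts, each within $2$ of its mean. By the method of types [17, Theorem 11.1.4], one loading has these counts with probability at least $(N+1)^{-(q+1)}e^{-Nd}$, where $d$ is the relative entropy of the prescribed frequencies with respect to the loading probabilities. Bounding relative entropy by the $\chi^2$ distance gives $Nd=O(q^2/N)$.

The conditioning event thus has probability $\exp(-O(\log^2n))$, and the conditional failure probability still tends to zero. ∎

## 7 Conclusion and open problems

On random grid instances, the solvability of *Single-Move Labeled Token Routing* is governed by the percolation of the empty sites. Above density $1-p_c$, single moves suffice for $\Theta(\log n)$ equally frequent species. Below it, they suffice for at least $\Omega(n^2/\log n)$. At every density below one, a bounded number of species is w.h.p. handled in polynomial time, despite the worst-case hardness on grids.

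Several questions about the thresholds remain. We do not know whether the dense threshold has the form $(\Lambda(p)+o(1))\log n$ for some function $\Lambda$, or what it is at $p=1-p_c$. In the sparse case, it is open whether a sufficiently large constant number of tokens per species is enough. Beyond the dense threshold, it would be useful to know how many tokens must move twice.

Theorems 2 and 4 leave a gap for designed targets. For instance, for which densities can a random loading of two species be rearranged into every balanced target that leaves a large square empty? Theorem 2 also allows surplus atoms to be parked, and so does not cover the variant in [1] in which they never move.

Finally, our results are asymptotic, and the constants in the proofs are far too poor to say anything about arrays of present experimental size. It remains to be seen whether growing a corridor from a well-chosen starting place improves the heuristics used for those arrays.
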